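# Mixtures of Experts Beat the Polyhedral Rate at Saddle-Shaped Boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many experts a softmax-gated mixture needs to approximate a function on $[-1,1]^d$ that is smooth except for a jump across a curved graph of Hölder smoothness $\beta>2$. The error is the $p$th power of the $L_p$ distance, $1\le p<\infty$. Since the gate divides space along hyperplanes, one expects the polyhedral rate $n^{-2/(d-1)}$ with $n$ experts. We prove that this rate is beaten by a power of $n$ if and only if the boundary has no point of definite curvature. For $d=3$, negative Gaussian curvature and $2<\beta\le6$, we show that the exact worst-case exponent is $2\beta/(\beta+2)$. On these boundaries, oblique decision trees and tetrahedral meshes with polynomial pieces of fixed degree, and shallow ReLU networks, cannot exceed the exponent 1. The upper bounds use bounded constant experts and polynomially large gate weights. The lower bounds for mixtures allow arbitrary gate weights and linear experts with coefficients up to $\exp(n^{o(1)})$.

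**Keywords:** Mixture of Experts, Approximation Error, Gating Network, Power Diagram, Curvature.

## I. Introduction

The Mixture of Experts Model (MEM) of Jacobs *et al.* [7] was designed for data that obey different laws in different regions. Simple experts describe the laws, and a gating network finds the regions. Its regression function is

$$f_n(X)=\sum_{j=1}^n g_j(X)\mu_j(X),\qquad g_j(X)=\frac{e^{\ell_j(X)}}{\sum_{i=1}^n e^{\ell_i(X)}},\tag{1}$$

where the *logits* $\ell_j$ and the *experts* $\mu_j$ are affine.

Zeevi, Meir and Maiorov [17] proved that (1) approximates Sobolev functions of order $r$ at the rate $n^{-r/d}$, as neural networks do. Their construction uses gates that are almost constant. It therefore leaves open how well the gate performs its intended task of partitioning the input space. Later work treats smooth targets with hierarchical or polynomial experts [8], [11], and structured targets with shallow and deep mixtures [15]. He *et al.* [6] relate the risk to how well the gate's partition matches the regions where the experts are accurate. We study the cost of making that match when the boundary between two regions is curved.

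Polyhedral approximation suggests an answer. A smooth convex surface in $\mathbb R^d$ needs about $\varepsilon^{-(d-1)/2}$ facets for accuracy $\varepsilon$ [5]. Saddles in $\mathbb R^3$ are no cheaper. Fejes Tóth believed that $O(\varepsilon^{-1/2})$ triangles suffice for ruled saddles, but the true order is again $\varepsilon^{-1}$; see [13] and the account in [1].

For the MEM this answer is wrong. Let $s$ and $\tau$ range over a grid of spacing $\sqrt\varepsilon$. Then

$$\max_s\Big(sx_1-\frac{s^2}2+\frac z2\Big)-\max_\tau\Big(\tau x_2-\frac{\tau^2}2-\frac z2\Big)=z-\frac{x_2^2-x_1^2}2+O(\varepsilon).$$

Thus $O(\varepsilon^{-1/2})$ logits resolve a saddle, because every *pair* of logits supplies a facet. That $n$ convex cells can have $n^2$ interfaces is classical [2], [4], and the hyperbolic paraboloid underlies Chazelle's lower bound for convex decompositions [3]. The question is how much of this saving survives on a general surface.

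We show that a polynomial saving survives, in every dimension, exactly when the curvature is nowhere definite. Our principal result concerns negatively curved $C^\beta$ boundaries in $\mathbb R^3$ with $2<\beta\le6$. The worst-case number of experts needed for error $\varepsilon$ is

$$n=\varepsilon^{-1/2-1/\beta+o(1)}.$$

This is the geometric mean of the number of facets, $\varepsilon^{-1}$, and the metric entropy of the boundaries, $\varepsilon^{-2/\beta}$. In particular, an entropy count does not give the lower bound. Both statements assume that the expert coefficients are at most $\exp(n^{o(1)})$. To our knowledge, neither the dependence on the signs of the curvatures nor this exponent has been established before.

Section II fixes the setting, Section III states the results, and Section IV lists what remains open. The proofs are in the Appendix.

## II. Definitions, Notation and Problem Statement

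Let $d\ge2$, $m=d-1$ and $I^d=[-1,1]^d$. Points are written $X=(x,z)$ with $x\in\mathbb R^m$. We write $|A|$ for Lebesgue measure and fix $1\le p<\infty$.

*Definition 1:* A *gate* is a finite list of affine functions $\ell_j$. Let $J(X)$ be the least index maximizing $\ell_j(X)$. The sets $\Omega_j=\{J=j\}$ are the *cells* of the gate.

The cells are disjoint convex polyhedral sets, and they form a power diagram [2]. Let $\mathcal H_n(B)$ be the set of mixtures (1) with at most $n$ experts whose coefficients are at most $B$ in absolute value. The logits are unrestricted.

The targets are those of the boundary fragment model [10]. The class $C^\beta$ consists of the functions whose derivatives of order $D=\lceil\beta\rceil-1$ are Hölder continuous with exponent $\beta-D$.

*Assumption 1:* The target equals $f_+$ where $z>F(x)$ and $f_-$ where $z\le F(x)$. Here $F\in C^\beta(I^m)$ with $\beta>2$, $|F|\le1/2$, and $F$ is not affine. The functions $f_\pm$ belong to $C^\infty(I^d)$ and differ at every point of the graph of $F$.

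*Definition 2:* The *index* $k\in\{1,\dots,m\}$ of $F$ is the largest integer such that, at some point, $\nabla^2F$ has $k$ positive eigenvalues or $k$ negative eigenvalues.

Fix a sequence $B_n\to\infty$ with $\log B_n=n^{o(1)}$. We study

$$E_n(f)=\inf_{f_n\in\mathcal H_n(B_n)}\|f-f_n\|_{L_p(I^d)}^p .$$

Unless stated otherwise, the positive constants $c,C$ may depend on $f,p,\beta,d$ and may change from line to line.

## III. Main Results

### A. Degree of Approximation in Every Dimension

**Theorem 1:** Let Assumption 1 hold, together with one of the following conditions:

(a) $\beta\le3$;

(b) $\beta\le4$ and $\nabla^2F$ is nonsingular on $I^m$;

(c) $\beta\le6$, $d=3$ and $\det\nabla^2F<0$ on $I^2$;

(d) $F$ is a quadratic polynomial, and $\beta>2$ is arbitrary.

Then for all large $n$ there is a mixture of at most $n$ constant experts with

$$\|f-f_n\|_p^p\le Cn^{-1/\gamma},\qquad \gamma=\frac k2+\frac{m-k}\beta .\tag{2}$$

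Its experts are bounded by $C$ and the coefficients of its logits by $Cn^{24}$.

**Theorem 2:** Let Assumption 1 hold and let $n,B\ge2$. Every $f_n\in\mathcal H_n(B)$ satisfies

$$\|f-f_n\|_p^p\ge c\,n^{-2/k}(\log nB)^{-3}.$$

*Proofs:* See Appendices I and II.

**Corollary 1:** Let Assumption 1 hold. If $\nabla^2F$ is definite at some point, then $E_n(f)=n^{-2/(d-1)+o(1)}$. Otherwise $E_n(f)=O(n^{-2/(d-1)-\eta})$ for some $\eta>0$. If $F$ is quadratic, then $E_n(f)=n^{-2/k+o(1)}$.

*Proof:* Use Theorem 2, and Theorem 1(a) with $\min(\beta,3)$ in place of $\beta$. We have $\gamma=m/2$ if $k=m$, and $\gamma<m/2$ otherwise. For quadratic $F$, let $\beta\to\infty$ in (d). □

The definite case has the expected polyhedral exponent and is included for contrast. The gain first appears at $d=3$.

### B. The Exact Exponent in Three Dimensions

For saddles in $\mathbb R^3$, the exponent in (2) is $2\beta/(\beta+2)$, whereas Theorem 2 leaves room for the exponent 2. The main theorem shows that (2) is the truth.

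**Theorem 3:** Let $d=3$ and $\beta>2$. There is $F\in C^\beta(I^2)$ with $|F|\le1/2$ and $\det\nabla^2F<0$ such that every target satisfying Assumption 1 with this boundary has

$$E_n(f)\ge n^{-2\beta/(\beta+2)-o(1)}.$$

Consequently, for $2<\beta\le6$, every negatively curved $C^\beta$ boundary admits the rate $n^{-2\beta/(\beta+2)}$, and for some such boundary the exponent cannot be improved.

*Proof:* See Appendix III.

For $2<\beta\le6$ this exponent lies in $(1,3/2]$. Models that pay for each plane separately cannot reach it.

**Proposition 1:** Let $d=3$, let Assumption 1 hold with $\det\nabla^2F<0$, and fix $r$. If $\phi$ is a polynomial of degree at most $r$ on each cell of an arrangement of $n\ge2$ planes, then $\|f-\phi\|_p^p\ge c_r/(n\log n)$.

*Proof:* See Appendix II.

*Remark 1:* Proposition 1 covers oblique decision trees with $n$ splits, tetrahedral meshes with $O(n)$ elements, and one-hidden-layer ReLU networks with $n$ units. A single flat gate is thus polynomially better than all of these on every such target. Deeper ReLU networks do better still: for $p=2$ they need only $O(\varepsilon^{-2/\beta})$ weights [12]. Theorem 3 shows that the MEM falls short of this by a power.

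### C. Total Error Bounds

**Corollary 2:** Assume the conditions of Theorem 1. Let $Y_i=f(X_i)+\zeta_i$, $i\le N$, where the $X_i$ are i.i.d. with a bounded density on $I^d$ and the $\zeta_i$ are independent standard normal noise. Let $\hat f$ be a least squares estimator over the mixtures obeying the parameter bounds of Theorem 1, with $n\asymp(N/\log N)^{\gamma/(\gamma+1)}$. Then its mean integrated squared error under the design law is $O\big((\log N/N)^{1/(\gamma+1)}\big)$.

*Proof:* Consider a uniformly bounded class with a sup-norm $1/N$-net of size $\mathcal N$. By [14, Lemma 4], the least squares risk is at most a constant times the sum of the squared approximation error and $(1+\log\mathcal N)/N$. Rounding the parameters gives $\log\mathcal N\le Cn\log N$. Now apply (2) with $p=2$. □

## IV. Discussion

The signs of the curvatures of a boundary determine whether competition between experts yields a polynomial saving. For saddles in three dimensions with $2<\beta\le6$, the size of that saving is now known.

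Three questions remain open.

1. For $\beta>6$ the lower bound of Theorem 3 still holds, but our construction stops at the monomial $u^3v^3$ in the proof of Lemma 1.
2. For $d\ge4$ we have exact exponents only for quadrics and for boundaries with a definite point. We do not claim that (2) is optimal otherwise.
3. The lower bounds lose a factor $(\log nB)^3$, so they do not cover exponentially large experts such as those used in [17].

## Appendix I. Proof of Theorem 1

### A. Preliminaries

Let $h$ be a small power of two and put $\varepsilon=h^\beta$.

**Lemma 1:** Under the conditions of Theorem 1, for every cube $q\subset I^m$ of side $h$ there are two families $\mathcal A_q^\pm$ of at most $C(h/\sqrt\varepsilon)^k$ affine functions, with coefficients bounded by $C$, with the following property. For $x\in q$, the difference $\max\mathcal A_q^+-\max\mathcal A_q^-$ is at least $\varepsilon$ if $z\ge F(x)+C\varepsilon$, and at most $-\varepsilon$ if $z\le F(x)-C\varepsilon$.

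### B. Proof of the Theorem

Tile $I^m$ by cubes $q$ of side $h$, and $I^d$ by cubes $Q$ of dyadic side $b\asymp h^{1/d}$. Denote their centers by $x_q$ and $X_Q$, and put

$$L_q=2x_q\cdot x-|x_q|^2,\qquad L_Q=2X_Q\cdot X-|X_Q|^2,\qquad W=\varepsilon^{-4}.$$

A cube $Q$ that misses the graph receives the single logit $W^3L_Q$, labeled by the side on which $Q$ lies. Any other cube receives the logits

$$W^3L_Q+W^2L_q+W\lambda,\qquad \lambda\in\mathcal A_q^\pm,$$

labeled $\pm$, for all $q$ in its projection. The graph meets $O(1)$ cubes $Q$ in each column. Hence the number of logits is $O\big(h^{-1}+h^{-m}(h/\sqrt\varepsilon)^k\big)=O(\varepsilon^{-\gamma})$.

Exclude the points within $\varepsilon^2$ of a wall of either grid, and those within vertical distance $C\varepsilon$ of the graph. They have measure $O(\varepsilon)$. At any other point, the functions $L_Q$ and $L_q$ of its own cubes exceed their competitors by at least $2h\varepsilon^2\ge\varepsilon^3$. Together with Lemma 1, this shows that every logit with the wrong cube $Q$ or the wrong label is at least $1/\varepsilon$ below the maximum. Such logits have total gate weight $O(\varepsilon)$.

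It remains to supply the experts. Fix an integer $r\ge d\beta$, and let $S(X)=\sum_{|\alpha|<r}e^{\alpha\cdot X}$, where $\alpha$ runs over multi-indices. Expand $Sf_\pm$ at $X_Q$ by Taylor's formula in the variables $e^{X_1},\dots,e^{X_d}$. This gives bounded constants $c_\alpha=c_\alpha(Q,\pm)$ with

$$f_\pm=\frac1S\sum_{|\alpha|<r}c_\alpha e^{\alpha\cdot X}+O(\varepsilon)\quad\text{on }Q.\tag{3}$$

The device of first multiplying the target by the denominator is taken from [17].

Replace each logit $\ell$ by the logits $\ell+\alpha\cdot X$, with the constant experts $c_\alpha$ of its cube and label. The factor $S$ is common to all these clusters. The resulting mixture is therefore the average, under the original gate, of the bounded approximants in (3). Its error is $O(\varepsilon)$ outside the excluded set and $O(1)$ on it. Choosing $\varepsilon\asymp n^{-1/\gamma}$ proves (2). Finally $W^3=O(n^{24})$, since $\gamma\ge1/2$. □

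### C. Proof of Lemma 1

It suffices to arrange two things: the coefficients of $z$ are at least $1/4$ in $\mathcal A_q^+$ and at most $-1/4$ in $\mathcal A_q^-$, and the two maxima differ by $O(\varepsilon)$ on the graph over $q$. Center $q$ at the origin and subtract the tangent plane from $z$.

*Cases (a) and (d).* On $q$ we have $F=(|v|^2-|u|^2)/2+O(\varepsilon)$, where $u,v\in\mathbb R^k$ are bounded linear functions of $x$. Take the families

$$s\cdot u-|s|^2/2+z/2,\qquad \tau\cdot v-|\tau|^2/2-z/2,$$

with $s,\tau$ in a $\sqrt\varepsilon$-net of the ball of radius $Ch$. Their maxima are $(|u|^2+z)/2$ and $(|v|^2-z)/2$ up to $O(\varepsilon)$, as required.

*Cases (b) and (c).* Make a linear change of variables $x=(u,v)$, bounded with bounded inverse, after which the quadratic part of $F$ is $F_2=(|v|^2-|u|^2)/2$. Both $u$ and $v$ have dimension at most $k$. Let $T$ be the Taylor polynomial of $F$ of degree $D=\lceil\beta\rceil-1$. Consider

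$$\begin{aligned}\lambda_s^+&=s\cdot u-|s|^2/2+z/2+P_+(s,v,z),\\ \lambda_\tau^-&=\tau\cdot v-|\tau|^2/2-z/2+P_-(\tau,u,z).\end{aligned}$$

Here each $P_\pm$ is a polynomial that is jointly affine in its last two arguments. Each of its monomials has weight at least 3, where $z$ has weight 2 and the other variables have weight 1. (In $\mathbb R^3$, envelopes of the planes $\lambda_s^+=\lambda_\tau^-$ are the classical Peterson surfaces.)

Substitute $z=T(x)$. For small $x$, the function $\lambda_s^+$ is strictly concave in $s$ on a fixed small ball. By the implicit function theorem, it has an analytic maximizer $s(x)=u+O(|x|^2)$ there. Likewise $\tau(x)=v+O(|x|^2)$. Let $R(x)$ be the difference of the two maxima. Then $R=O(|x|^3)$.

Suppose that we add to $P_+$ a term $P$ of weight $j\ge3$. The change in the maximum lies between the values of $P$ at the old and the new maximizer. It therefore equals $P(u,v,F_2)+O(|x|^{j+1})$. The same reasoning applies to $P_-$. Hence we can cancel the part of $R$ of degree $j$, without affecting lower degrees, whenever that part has the form $P(u,v,F_2)-\tilde P(v,u,F_2)$.

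Every cubic monomial is affine in $u$ or in $v$, so this is always possible for $j=3$. In case (c), $u$ and $v$ are scalars. Every monomial of degree $j\le5$ then has degree at most 2 in one of them, and

$$u^{j-2}v^2=u^j+2u^{j-2}F_2,\qquad u^2v^{j-2}=v^j-2v^{j-2}F_2.$$

We can thus cancel all degrees $j\le D$ in turn and obtain $R=O(|x|^{D+1})$. All coefficients stay bounded, so the estimates are uniform in $q$.

Finally, restrict $s,\tau$ to $\sqrt\varepsilon$-nets of balls of radius $Ch$. The maximizers are critical points, so each maximum changes by $O(\varepsilon)$. Replacing $T$ by $F$ costs another $O(\varepsilon)$. The coefficients of $z$ are $\pm1/2+O(h)$. □

## Appendix II. Proofs of Theorem 2 and Proposition 1

The following lemma says that a mixture cannot jump inside a cell of its gate.

**Lemma 2:** Let $f_n\in\mathcal H_n(B)$ with $n,B\ge2$, and put $\Lambda=\log nB$. Let $X(s)=X_0+sV$, $|s|\le1$, be a segment in $I^d$ that lies in one cell and has $|V|\le c$. Suppose that it meets the graph only at $X_0$, and changes sides there. Then

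$$\int_{-1/2}^{1/2}|f-f_n|^p(X(s))\,ds\ge c\Lambda^{-3}.$$

*Proof:* Let $\Delta>0$ be the smallest jump of $f$. After the winning logit is subtracted, the logits on the segment have the form $\alpha_js+b_j$ with $b_j\le-|\alpha_j|$.

Delete the experts with $|\alpha_j|>C_1\Lambda$. For $|s|\le1/2$ their total weight is at most $ne^{-C_1\Lambda/2}$. If $C_1$ is large, the deletion changes $f_n$ by at most $\Delta/20$.

On the complex disc $|s|\le\rho=1/(4C_1\Lambda)$, the remaining terms satisfy $|e^{\alpha_js}-1|<1/3$. The reduced mixture is therefore analytic there and bounded by $CB$. On $|s|\le\rho/2$ it is within $\Delta/20$ of a Taylor polynomial $P$ of degree $O(\Lambda)$.

One of the two one-sided limits $\lambda$ of $f$ at $X_0$ has $|P(0)-\lambda|\ge\Delta/2$. By Markov's inequality for polynomials, $|P-\lambda|\ge\Delta/4$ on an interval of length $c\rho/\Lambda^2$ in the corresponding half of $[-\rho/2,\rho/2]$. On that interval $|f-\lambda|\le\Delta/20$, because $|V|$ is small. Hence $|f-f_n|\ge\Delta/10$ there. □

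*Proof of Theorem 2:* Reflect $z$ if necessary, and rotate so that $x=(y,y')$ with $y\in\mathbb R^k$. We may assume that $\nabla_y^2F\ge c\,\mathrm{Id}$ on a product $U\times U'$ of small balls. Fix $y'\in U'$ and work in $U\times[-1,1]$. The function $G=F-z$ is convex there. The shell $\Sigma=\{0<G\le t\}$ has volume $t|U|$.

Suppose first that $G>-t$ on a cell $\Omega$. Strong convexity, applied at midpoints, shows that $\Omega\cap\Sigma$ has $y$-diameter $O(\sqrt t)$. Its volume is then $O(t^{1+k/2})$. With $t=cn^{-2/k}$, such cells cover at most half of $\Sigma$.

Any other cell contains a point with $G\le-t$. Use polar coordinates about that point. A ray that meets $\Omega\cap\Sigma$ does so in an interval with endpoints $\rho_0$ and $\rho_0+l$, where $G$ vanishes at $\rho_0$. Convexity gives $l\le\rho_0$. Strong convexity bounds the $y$-extent of this interval by $C\sqrt t$, and hence also its $z$-extent.

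Apply Lemma 2 to the segment $|\rho-\rho_0|\le l/2$, which lies in $\Omega$. The polar Jacobian is comparable to $\rho_0^k$ on both intervals, so

$$\int_\Omega|f-f_n|^p\ge c\Lambda^{-3}|\Omega\cap\Sigma|.$$

Sum over these cells and integrate over $y'$. □

*Proof of Proposition 1:* Take a small square $U$ aligned with the eigenvectors of $\nabla^2F$ at its center. On $U$, the map $\nabla F$ is bi-Lipschitz, and neither pure second derivative of $F$ vanishes.

Let $\pi$ be affine and put $G=F-\pi$. The set $\{|\nabla G|\le2\sigma\}$ has diameter $O(\sigma)$, and $G$ has at most two monotone pieces on each line parallel to an axis. Thus $\{|G|\le t,\ \sigma\le|\nabla G|\le2\sigma\}$ has area $O(\sigma\cdot t/\sigma)=O(t)$. The same bound holds for the parts of $\{|G|\le t\}$ where $|\nabla G|\le\sqrt t$ or $|\nabla G|\ge1$. Summing over dyadic $\sigma$ gives $|\{|G|\le t\}|\le Ct\log(1/t)$.

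Take $t=c/(n\log n)$. Over at least half of $U$, the vertical segment of half-length $t$ centered on the graph meets none of the planes. On each such segment $\phi$ is a polynomial of degree at most $r$. The last step in the proof of Lemma 2 gives an integrated error of at least $c_rt$ there. □

## Appendix III. Proof of Theorem 3

We perturb the surface $z=x_1x_2$ by random offsets on small squares. If a gate with few cells follows the perturbed surface, then the cells above it touch it along long increasing curves, and the cells below along long decreasing curves. We select $K$ cells of each kind that meet in nearly $K^2$ different squares. Their $O(K)$ parameters would have to predict nearly $K^2$ independent offsets.

This use of subsampling is modeled on the argument of Katz and Trevisan for locally decodable codes [9]. The extremal rectangle in Lemma 3 is a form of Wolff's two-ends reduction [16].

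### A. Preliminaries

Fix $0<\delta<1/10$. For a small power of two $h$, put

$$a=h^\beta,\qquad K=\lceil h^{-\delta}\rceil,\qquad t=\frac a{3K},\qquad H=h^{1-4\delta}.$$

Tile $[0,1]^2$ by squares $q$ of side $h$. Given offsets $\xi_q\in\{0,3t,\dots,3(K-1)t\}$, write $\xi(x)=\xi_q$ for $x\in q$, and

$$P^\pm(x)=\big(x,\ x_1x_2+\xi(x)\pm t\big).$$

**Proposition 2:** There is $\kappa=\kappa(\beta,\delta)>0$ such that, for all small $h$, some choice of offsets has the following property. Every gate on $\mathbb R^3$ with $n\le h^{-1-\beta/2+5\delta}$ logits satisfies

$$|\{x\in[0,1]^2:\ J(P^+(x))\ne J(P^-(x))\}|\le h^\kappa.$$

A *tube* is a set $\mathcal T=\{x:\ x_1\in\mathcal I,\ |x_2-\varphi(x_1)|\le w\}$. Here $\varphi$ is the linear fractional function through three points forming a strictly monotone sequence, and $\mathcal I$ is the interval spanned by their abscissae.

**Lemma 3:** Let $0<\kappa\le1/2$; the constants here depend only on $\kappa$. Let $\Omega$ be a cell and $\psi(x)=\inf\{z:(x,z)\in\Omega\}$. Let $E\subset[0,1]^2$ be a measurable set on which $|\psi-x_1x_2|\le a$, with $|E|^{1+2\kappa}\ge Ca$. Then there are $L_1,L_2\in(0,1]$, a set $E'\subset E$ and a tube containing $E'$ such that, with $T=L_1L_2$:

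(i) $c|E|^{1+2\kappa}\le|E'|\le C\sqrt{aT}$;

(ii) the three points lie in $[0,1]^2$, their successive increments in coordinate $i$ lie in $[cL_i,L_i]$, and $\varphi'\asymp L_2/L_1$ on $\mathcal I$;

(iii) $a\le wL_1\le C(a+V/T)$, where $V=|\Omega\cap\{x\in[0,1]^2,\ |z-x_1x_2|\le2T\}|$.

The map $(x_1,x_2,z)\mapsto(x_1,1-x_2,x_1-z)$ preserves the surface $z=x_1x_2$ and exchanges its sides. It gives the same lemma for the upper boundary of a cell, with a decreasing $\varphi$.

For the next lemma, fix a constant $C_0$ and a list $\mathcal L$ of at most $h^{-C_0}$ tubes. An *array* consists of tubes $\mathcal T_l,\mathcal T'_{l'}\in\mathcal L$ and affine functions $\ell_l,\ell'_{l'}$, for $1\le l,l'\le K$, together with a power of two $M\in[h^{C_0},h^{-C_0}]$ that bounds all the areas $|\mathcal T_l\cap\mathcal T'_{l'}|$. A pair $(l,l')$ is *tame* if $\{\ell_l=\ell'_{l'}\}$ is a plane $z=\pi_{ll'}(x)$ with coefficients at most $h^{-C_0}$ in absolute value. Put

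$$Y_q=\sum_{(l,l')\text{ tame}}\big|\{x\in q\cap\mathcal T_l\cap\mathcal T'_{l'}:\ |\pi_{ll'}(x)-x_1x_2-\xi_q|\le t\}\big|,\qquad Z=\sum_q\min\Big(1,\frac{Y_q}M\Big).$$

**Lemma 4:** For all small $h$, there are offsets such that $Z\le K^{3/2}$ for every array.

### B. Proof of the Main Theorem

*Proof of Proposition 2:* Write $A\lessapprox A'$ if $A\le h^{-C\kappa}A'$ for all small $h$, with $C$ depending only on $\beta$. This notation absorbs powers of $\log(1/h)$ and constants depending on $\kappa$. We take $\kappa$ sufficiently small compared with $\delta$.

Let $\mathcal L$ consist of the tubes whose three points lie on a grid of mesh $h^{C}$ in $[0,1]^2$ and whose width $w$ is a power of two in $[a,h^{-C}]$. Here $C$, and then $C_0$, are large constants depending on $\beta$. Take the offsets of Lemma 4.

Write $i(x)=J(P^+(x))$ and $j(x)=J(P^-(x))$. Suppose that the set $\mathcal X=\{i\ne j\}$ has measure greater than $h^\kappa$. We shrink $\mathcal X$ several times, always keeping $|\mathcal X|\gtrapprox1$.

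*Step 1: Tubes.* For $x\in\mathcal X$, the function $\ell_i-\ell_j$ is nonnegative at $P^+$ and nonpositive at $P^-$. By the rule for ties, it does not vanish at both. Its zero set is thus a plane $z=\pi_{ij}(x)$, and

$$|\pi_{i(x)j(x)}(x)-x_1x_2-\xi(x)|\le t.\tag{4}$$

A plane with a coefficient exceeding $h^{-C_0}$ satisfies (4) on a set of area $O(h^{C_0})$. There are at most $n^2\le h^{-2\beta}$ pairs, so we may discard all such points.

The lower boundary of $\Omega_{i(x)}$ and the upper boundary of $\Omega_{j(x)}$ pass between $P^-(x)$ and $P^+(x)$. Both are therefore within $a$ of $x_1x_2$ at $x$.

Discard the sets $E=\{x\in\mathcal X:i(x)=i\}$ of measure less than $|\mathcal X|/2n$. The remaining sets satisfy $|E|^{2\kappa}\gtrapprox1$ and

$$|E|^{1+2\kappa}\gtrapprox h^{1-5\delta}\sqrt a\ge h^{-5\delta}a.$$

Apply Lemma 3 to each of them, and keep only the subsets $E'$. Then do the same with $j(x)$ and the upper boundaries. Each remaining $x$ now lies in an increasing tube attached to $i(x)$ and in a decreasing tube attached to $j(x)$. By (i), every tube has $T\gtrapprox h^{2-10\delta}$, so $T\ge H^2$ and $L_1,L_2\ge h^2$.

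Move the three points of each tube to nearby grid points without shrinking $\mathcal I$. By formula (9) below, this changes $\varphi$ by at most $a$. After enlarging $w$ by a bounded factor, we may thus assume that all the tubes belong to $\mathcal L$.

The cells are disjoint. Hence, within either family, the quantities $V/T$ sum to at most 8 over each dyadic range of $T$. Since $na\le1$, (iii) gives

$$\sum_{\text{tubes}}wL_1\lessapprox1.\tag{5}$$

Round $L_1,L_2$ up to powers of two. By the pigeonhole principle, we may assume that one family has common parameters $(L_1,L_2,w)$ and the other has $(L_1',L_2',w')$. Put $s=L_2/L_1$ and $s'=L_2'/L_1'$. The rest of the argument is symmetric in the two families, so assume that $s\le s'$ and that $i$ indexes the unprimed family.

By (i), that family has $\gtrapprox(aT)^{-1/2}$ members. Then (5) gives $w\lessapprox\sqrt{as}$, and the same holds for the primed family. Since $\sqrt a\le h^{4\delta}H$,

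$$w\le H\sqrt s,\qquad w'\le H\sqrt{s'}.\tag{6}$$

*Step 2: A box in which most tubes cross.* Let $\sigma$ be the point of $[s,s']$ nearest to 1. Tile the plane by boxes of width $D_1=H/\sqrt\sigma$ and height $D_2=H\sqrt\sigma$. Then $D_1\le L_1\le1$ and $D_2\le L_2'\le1$, so $O(H^{-2})$ boxes meet the unit square.

By (6) and $s\le\sigma\le s'$, an unprimed tube meets $O(1)$ boxes in each column, and a primed tube meets $O(1)$ boxes in each row. In total they meet $O(L_1/D_1)$ and $O(L_2'/D_2)$ boxes, respectively.

Put $\omega=wD_1$ and $\omega'=w'D_2/s'$. Let $\nu_R,\nu_R'$ count the tubes of the two families that meet a box $R$. By (5),

$$\sum_R\big(H^2+\nu_R\omega+\nu_R'\omega'\big)\lessapprox1\lessapprox\sum_R|\mathcal X\cap R|.$$

Since $|\mathcal X\cap R|\le H^2$, some box $R$, with counts $\nu$ and $\nu'$, satisfies

$$|\mathcal X\cap R|\gtrapprox H^2,\qquad \nu\omega\lessapprox H^2,\qquad \nu'\omega'\lessapprox H^2.\tag{7}$$

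Tubes from different families have slopes of opposite signs. They intersect in area $O(ww'/s')=O(\omega\omega'/H^2)$. Let $M$ be a power of two of this order that bounds these areas. By (7), $M\lessapprox H^2/(\nu\nu')$.

An unprimed tube has vertical sections of length $O(w)$ and horizontal sections of length $O(w/s)$, and similarly for a primed tube. The choice of $\sigma$ gives $\min(1,1/s)\le\sigma^{-1/2}$ and $\min(1,s')\le\sigma^{1/2}$. Hence, for every square $q$,

$$|\mathcal T\cap q|\le C\frac hH\,\omega\lessapprox h^{4\delta}\frac{H^2}\nu,\qquad |\mathcal T'\cap q|\le C\frac hH\,\omega'\lessapprox h^{4\delta}\frac{H^2}{\nu'}.\tag{8}$$

*Step 3: Subsampling.* Define

$$y_q(i,j)=M^{-1}\big|\{x\in\mathcal X\cap R\cap q:\ i(x)=i,\ j(x)=j\}\big|.$$

Then $\sum_qy_q(i,j)\le1$. The average of this sum over the $\nu\nu'$ pairs of tubes meeting $R$ is

$$\bar y=\frac{|\mathcal X\cap R|}{M\nu\nu'},\qquad 1\lessapprox\bar y\le1.$$

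By (7), (8) and $\bar y\le1$, the average of $y_q(i,j)$ over $j$ is $\lessapprox h^{4\delta}$ for every fixed $i$ and $q$. The same holds with $i$ and $j$ exchanged.

Draw $i_1,\dots,i_K$ and $j_1,\dots,j_K$ independently and uniformly from the tubes of the two families meeting $R$. Their tubes and logits, together with $M$, form an array. By (4), $Y_q/M\ge\sum_{l,l'}y_q(i_l,j_{l'})$. For numbers $y_\alpha\in[0,1]$ we have

$$\min\Big(1,\sum_\alpha y_\alpha\Big)\ge1-\prod_\alpha(1-y_\alpha)\ge\sum_\alpha y_\alpha-\sum_{\alpha<\alpha'}y_\alpha y_{\alpha'}.$$

Apply this with $\alpha=(l,l')$ and sum over $q$. The linear terms have expectation $K^2\bar y$. In each product, one factor involves a draw that the other does not. Averaging over that draw first shows that the products contribute $\lessapprox K^4h^{4\delta}\bar y\le2\bar y$ in total.

Thus some array has $Z\ge K^2\bar y/2\gtrapprox K^2$. For small $\kappa$, this contradicts Lemma 4. □

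*Proof of Theorem 3:* Let $h_i=2^{-i}$. Choose $\delta_i\to0$ so slowly that, for all $i\ge i_0$, Proposition 2 applies to $(h_i,\delta_i)$ with an exceptional set of measure at most $i^{-3}$.

For each square $q$ of the $h_i$-grid contained in the strip $S_i=[\frac1{i+1},\frac1i]\times[0,1]$, let $\xi_q$ be its offset. Let $\chi_q$ be a rescaled copy of a fixed smooth bump, supported inside $q$ and equal to 1 on the concentric square of half the side. Put

$$F(x)=\frac14\Big(x_1x_2+\sum_{i\ge i_0}\ \sum_{q\subset S_i}\xi_q\chi_q(x)\Big).$$

The bumps have disjoint supports, widths $h_i$ and heights at most $h_i^\beta$. Hence $F\in C^\beta$. They change the Hessian by $O(h_{i_0}^{\beta-2})$, so for large $i_0$ we have $\det\nabla^2F<0$ and $|F|\le1/2$.

Given $n$, take the least $i\ge i_0$ with $n\le h_i^{-1-\beta/2+5\delta_i}$. Then $h_i=n^{-2/(\beta+2)+o(1)}$, and the corresponding $t$ equals $n^{-2\beta/(\beta+2)+o(1)}$.

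The central squares in $S_i$ have total area at least $ci^{-2}$. Apply Proposition 2 to the gate of any $f_n\in\mathcal H_n(B_n)$, after rescaling $z$ by 4. Over a set of area at least $ci^{-2}-i^{-3}$, the vertical segment of half-length $t/4$ centered on the graph has both endpoints in one cell. By convexity it lies in that cell. For large $n$, Lemma 2 now gives

$$\|f-f_n\|_p^p\ge c\,i^{-2}\,t\,(\log nB_n)^{-3}=n^{-2\beta/(\beta+2)-o(1)}.$$

The matching upper bound for $\beta\le6$ is Theorem 1(c). □

### C. Proofs of the Lemmas

*Proof of Lemma 3:* Choose an axis-parallel rectangle $R\subset[0,1]^2$ maximizing $|E\cap R|/|R|^\kappa$. Let $L_1,L_2$ be its sides and put $e=|E\cap R|$. Then $e\ge|E|T^\kappa\ge|E|e^\kappa$, so $e\ge|E|^{1+2\kappa}\ge Ca$.

There is an affine map of $\mathbb R^3$ that takes $R$ to the unit square and preserves both vertical lines and the surface $z=x_1x_2$. It divides vertical distances by $T$ and volumes by $T^2$. We work in the new coordinates. Put $\eta=a/T\le1$, and let $\mu$ be the uniform probability measure on the image of $E\cap R$, a set of area $e/T$. The function $G=\psi-x_1x_2$ satisfies $|G|\le\eta$ on that set.

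Since $\psi$ is convex, $G$ is strongly convex in the direction $(1,-1)$. Each line in this direction meets $\{|G|\le\eta\}$ in length $O(\sqrt\eta)$. Thus $e/T\le C\sqrt\eta$, that is, $e\le C\sqrt{aT}$.

Define $\theta$ by $(2\theta)^\kappa=1/100$. By the maximality of $R$, every axis-parallel strip of width $2\theta$ has $\mu$-measure at most $1/100$.

Call a point *good* if $G$ is differentiable there and both its partial derivatives are at most $\theta^2/4$ in absolute value. The function $G$ is convex on axis-parallel lines. So the points of $\{|G|\le\eta\}$ that are not good have area $O(\eta/\theta^2)$. Since $e\ge Ca$, their $\mu$-measure is at most $1/100$.

For two good points with difference $(\Delta_1,\Delta_2)$, monotonicity of $\nabla\psi$ gives $0\le2\Delta_1\Delta_2+\theta^2$. If $|\Delta_1|,|\Delta_2|\ge\theta$, this forces $\Delta_1\Delta_2>0$.

Draw four independent points from $\mu$. With probability at least $0.84$, they are all good and pairwise $\theta$-separated in both coordinates. They then form an increasing chain. By symmetry, with probability at least $0.42$ this happens with the fourth point in the interior of the chain. We can therefore fix a separated increasing triple $(u_l,v_l)$, $l=1,2,3$, in the image of $E\cap R$ such that $\mu\{u_1\le x_1\le u_3\}\ge0.4$. Let $E'$ be the corresponding part of $E\cap R$. This proves (i).

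Put

$$A=(u_3-u_2)(v_2-v_1),\qquad A'=(u_2-u_1)(v_3-v_2),\qquad N(x_1)=A(x_1-u_1)+A'(u_3-x_1).$$

On $[u_1,u_3]$ we have $\theta^3\le N\le1$. The linear fractional function through the triple satisfies

$$\varphi(x_1)=v_1+(v_3-v_1)\frac{A(x_1-u_1)}{N(x_1)},\qquad \varphi'=\frac{AA'(u_3-u_1)(v_3-v_1)}{N^2}\asymp1.\tag{9}$$

This proves (ii).

Let $x\in E'$. Consider the $4\times4$ determinant with rows $(1,x_1,x_2,x_1x_2)$ and $(1,u_l,v_l,u_lv_l)$. Up to sign, it equals

$$A(x_1-u_1)(v_3-x_2)-A'(u_3-x_1)(x_2-v_1)=N(x_1)\big(\varphi(x_1)-x_2\big).$$

Replacing its last column by the values of $\psi$ changes it by $O(\eta)$. The new determinant is, up to sign, six times the volume of a tetrahedron. That tetrahedron lies in the closure of $\Omega$ and within vertical distance 2 of the surface. Hence $|x_2-\varphi(x_1)|\le C(V/T^2+\eta)$. In the original coordinates we may take $w=CL_2(V/T^2+a/T)$, which gives (iii). □

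*Proof of Lemma 4:* Round the coefficients of each tame plane down to multiples of $t/10$, and widen the tolerance in $Y_q$ from $t$ to $1.3t$. This can only increase $Z$.

Which pairs are tame, and what their rounded planes are, is determined by the signs of $h^{-O(1)}$ fixed linear forms in the $8K$ coefficients of the logits. A set of $L$ linear forms in $8K$ variables has at most $(CL)^{8K}$ sign patterns. Including the choices of the tubes and of $M$, there are thus at most $\exp(CK\log(1/h))$ rounded arrays.

Fix a rounded array, and choose the offsets independently and uniformly. The $K$ possible values of an offset are $3t$ apart, so for a given point and pair at most one of them passes the test. Hence $\mathbb EZ\le K^2/K=K$.

The summands of $Z$ are independent and lie in $[0,1]$. Therefore $\mathbb Ee^Z\le e^{2\mathbb EZ}$, and

$$\mathbb P\{Z>K^{3/2}\}\le\exp\big(2K-K^{3/2}\big).$$

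Since $\sqrt K/\log(1/h)\to\infty$, a union bound over the rounded arrays completes the proof. □
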